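# The Cost of Focused Attention in Low Precision Softmax Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Brösamle and Eckstein (2026) construct Turing complete softmax transformers with low precision and small weights. Their heads act as if they retrieved a single token, yet they may divide their weight among many tied positions. We ask what a transformer can compute if its attention must actually stay focused on every input. Suppose that it has $L$ layers of $H$ heads, that every attention row in layer $\ell$ has a weight of at least $1/k_\ell$, that top scores are bounded by $B$, and that it tolerates errors $\eta$ in its attention sums. We prove that its block sensitivity is at most $\prod_\ell \tilde O(Hk_\ell(B+1/\eta))$, regardless of width, MLPs and positional encodings. Constructions for OR match this up to logarithmic factors per layer. In particular, a small constant-depth transformer that detects whether a token occurs among $n$ positions must have worst-case attention entropies that sum to $(1-o(1))\log n$ over its layers. The same bound determines the exponent range needed to keep attention rows from underflowing and the depth needed to remove ties from ternary hardmax transformers. It also gives nearly linear Chain-of-Thought lower bounds.

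## 1 Introduction

An attention head is often described as looking up one token. At high precision this is easy to arrange, since ties between scores can be broken by a small position-dependent perturbation (Hao et al., 2022). Softmax resolves such a perturbation only after the scores are multiplied by a factor polynomial in the context length $N$.

Brösamle and Eckstein (2026), cited below as BE, avoid large scores by using ternary queries and keys. They keep the ties and ensure that tied positions carry the same value. The output of a head is then that of a single lookup, but its largest weight can be as small as $1/N$. This is why their attention weights use $O(\log\log N)$ exponent bits, while their activations need only $O(\log\log\log N)$.

Could a different design keep the weights concentrated? Early layers might elect one of the tied positions, or a sink token might absorb most of the mass. We show that no design can do this cheaply, even for the OR of the input bits, and we determine the cost.

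**Main results.** Call the reciprocal of the largest weight in an attention row its *dispersion*. Theorem 3.1 bounds block sensitivity in terms of dispersion, number of heads, scores and error tolerance. Theorem 4.2 shows that the dependence on each is optimal (Table 1). For OR on $n$ bits, with all other resources polylogarithmic, we obtain the following.

- At constant depth $L$, some row on some input has dispersion $n^{1/L-o(1)}$. Keeping all dispersions polylogarithmic instead requires scores of size $n^{1/L-o(1)}$.
- The number $b_e$ of exponent bits needed to keep every row from rounding to zero is determined by $2^{b_e-1}\ge \frac{\log_2 n}{L}\pm O(\log\log n)$ (Corollary 4.4).
- Ternary hardmax transformers need one layer if ties are allowed, and $\Theta(\log n/\log\log n)$ layers if they are not (Corollary 4.5).
- At constant depth and polylogarithmic dispersion, each Chain-of-Thought token can be determined by reading polylogarithmically many more input symbols. Hence OR takes $n/\operatorname{polylog} n$ tokens (Theorem 3.2).

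| Construction | Heads $H$ | Dispersion $k$ | Top score $B$ | $1/\eta$ |
|---|---|---|---|---|
| Theorem 4.3 | $1$ | $O(n^{1/L})$ | $O(\log^2 n)$ | $O(1)$ |
| Theorem 4.2(a) | $O(n^{1/L})$ | $O(1)$ | $O(1)$ | $O(1)$ |
| Theorem 4.2(a) | $1$ | $O(1)$ | $O(n^{1/L})$ | $O(1)$ |
| Theorem 4.2(b) | $1$ | $O(1)$ | $0$ | $O(n^{1/L})$ |

*Table 1. Four ways to compute OR at constant depth $L$. By Theorem 3.1, every way has $Hk(B+1/\eta)\ge n^{1/L}/\operatorname{polylog} n$.*

**Proof Outline.** Suppose that many disjoint changes to the input each draw the attention of a head. If we apply a sparse random selection of them at once, many of them keep their effect, and the row disperses. A focused head can therefore be disturbed only through a small set of changes, apart from rare coincidences. We discard most changes at random, after which every state of the layer is computed by a shallow decision tree. We then repeat this for each layer.

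**Prior Work.** Veličković et al. (2025) prove that a row of $N$ scores with range $\delta$ has dispersion at least $Ne^{-\delta}$. This applies to every head but says nothing once $\delta\ge\ln N$, which is the regime of logarithmic score scaling (Chiang and Cholak, 2022) and of BE. Our bound uses the function being computed and remains effective up to polynomial scores. Its closest conceptual predecessors are the lower bounds for exclusive-write parallel machines (Cook et al., 1986; Nisan, 1991; Dietzfelbinger et al., 1994). Appendix A discusses these and other works.

## 2 Preliminaries

### 2.1 Decision Trees and Block Sensitivity

Let $\tau,\tau^1,\dots,\tau^b$ be token sequences of equal length, where the $\tau^a$ differ from $\tau$ on pairwise disjoint sets of positions. For $X\subseteq[b]=\{1,\dots,b\}$, let $\tau^X$ be obtained from $\tau$ by making the changes of all $\tau^a$ with $a\in X$. We call $(\tau^X)_{X\subseteq[b]}$ a *$b$-cube*. It is *sensitive* for a function $f$ if $f(\tau^a)\neq f(\tau)$ for all $a$. The *block sensitivity* of $f$ is the largest such $b$ (Nisan, 1991).

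Our running example is $\mathrm{OR}_n$, which maps $(\texttt{<bos>},w_1,\dots,w_n)$ with $w\in\{0,1\}^n$ to $\bigvee_j w_j$. It has block sensitivity $n$.

A *decision tree* adaptively queries variables and then outputs a value. Its *depth* is the largest number of queries it makes.

### 2.2 Transformers

By a *standard* transformer we mean the decoder of BE (Section 2.2), with dot-product attention, residual connections and ReLU MLPs with one hidden layer. Our lower bound holds for the following more general model.

On input $\tau_0,\dots,\tau_{N-1}$, position $i$ starts in a state $x_i^{(0)}$ determined by $(i,\tau_i)$. Each of the $H$ heads in layer $\ell\in[L]$ computes

- real scores $s_{ij}$ as an arbitrary function of $(i,j,x_i^{(\ell-1)},x_j^{(\ell-1)})$, and
- values $v_j\in[-1,1]^{d_v}$ as an arbitrary function of $(j,x_j^{(\ell-1)})$.

Here $j$ ranges over a fixed nonempty set depending on $i$, which is $\{0,\dots,i\}$ for decoders. The scores and values for one head and one $i$ form a *row*. The output of the row is
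$$o_i=\sum_j\Big[\frac{e^{s_{ij}}}{Z_i}\Big]v_j,\qquad Z_i=\sum_j e^{s_{ij}},$$
where $[\cdot]$ is the identity or a rounding map. The state $x_i^{(\ell)}$ is an arbitrary function of $i$, $x_i^{(\ell-1)}$ and the $H$ outputs at $i$. The output token is a function of $x_{N-1}^{(L)}$.

This model covers any width, normalization, positional encoding and activation rounding. Bounded values can always be rescaled to $[-1,1]$.

In Chain-of-Thought (CoT) generation, each output token is appended to the context. In summarized CoT (SCoT), a completed summary additionally replaces the context (BE, Section 2.3).

### 2.3 Precision and Rounding

Consider a floating-point format with $b_m$ mantissa and $b_e$ exponent bits, and let $E_{\min}=2-2^{b_e-1}$. Its smallest positive normal number is $2^{E_{\min}}$ and its smallest positive number is $2^{E_{\min}-b_m}$. Rounding to nearest has relative error at most $2^{-b_m-1}$ in the normal range. Since $0$ is representable,
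$$0\le[a]\le 2a\qquad\text{for all }a\ge0. \tag{1}$$
This is the only property of $[\cdot]$ that Theorem 3.1 uses.

A row involves two sums over the context. We measure the precision that a transformer relies on by the errors it tolerates in these sums.

**Definition 2.1 (Robustness).** Let $0<\eta\le1$. A vector $o$ is *admissible* for a row if there is $\tilde Z>0$ with
$$\Big|\frac{Z_i}{\tilde Z}-1\Big|\le\eta,\qquad \Big\|o-\sum_j\Big[\frac{e^{s_{ij}}}{\tilde Z}\Big]v_j\Big\|_\infty\le\eta .$$
An *$\eta$-run* is a forward pass in which every row outputs an admissible vector. A transformer is *$\eta$-robust* on an input if all $\eta$-runs give the same token.

Without weight rounding, an admissible vector is within $2\eta$ of the exact output.

**Definition 2.2 (Dispersion).** The *dispersion* of a row is $Z_i/\max_j e^{s_{ij}}$. Given $\eta$, a transformer is *$(k_1,\dots,k_L;B)$-focused* on a set of inputs if the following holds in all $\eta$-runs on them: every row in layer $\ell$ has dispersion at most $k_\ell$ and satisfies $|\max_j s_{ij}|\le B$.

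The logarithm of the dispersion is the min-entropy of the softmax weights. Lower bounds on it therefore also hold for the Shannon entropy.

## 3 Lower Bounds for Focused Attention

**Notation.** Throughout, $S=\lceil\log_2(6NHL)\rceil$ and
$$\kappa=3S\prod_{\ell=1}^L\Big(1028\,S^3\,H\,k_\ell\,\big(B+\tfrac1\eta\big)\Big).$$

### 3.1 A Single Forward Pass

**Theorem 3.1 (Dispersion Bound).** Let $(\tau^X)$ be a $b$-cube of sequences of length $N$ that is sensitive for a transformer $T$. If $T$ is $\eta$-robust on $\tau,\tau^1,\dots,\tau^b$ and $(k_1,\dots,k_L;B)$-focused on the cube, then $b\le\kappa$.

The proof is in Appendices B.1 to B.3. For $\mathrm{OR}_n$, constant $L$ and $H,B,1/\eta\le n^{o(1)}$, the theorem gives
$$\sum_{\ell=1}^L\log k_\ell\ \ge\ (1-o(1))\log n .$$
The layers can share this entropy in any proportion (Theorem 4.3), but they cannot reduce the total.

Correctness is needed on only $b+1$ inputs. A transformer that merely distinguishes "no needle" from "exactly one needle" must already disperse on some input, possibly one with several needles.

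### 3.2 (Summarized) Chain-of-Thought

The next statement makes assumptions only about contexts that actually arise during generation.

**Theorem 3.2.** Suppose that on every $w\in\Sigma^n$, a transformer generates at most $t$ tokens with CoT or SCoT. Suppose that all contexts that occur have length at most $N$, and that the transformer is $\eta$-robust and $(k_1,\dots,k_L;B)$-focused on them. Then:

1. The generated tokens are computed by a decision tree that reads at most $2t\kappa^4$ symbols of $w$.
2. For every $w$, some $t\kappa^2$ or fewer of its symbols determine the generated tokens.

In particular, computing $\mathrm{OR}_n$ requires $t\ge n/\kappa^2$.

The proof is in Appendix B.4. At constant depth and polylogarithmic resources, processing the whole prompt in parallel is thus worth only polylogarithmically many input queries per generated token.

## 4 Softmax Constructions and Rounding

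We now apply Theorem 3.1 to standard transformers and give matching constructions. All proofs are in Appendix C.

### 4.1 Exact Attention

For standard transformers without rounding, an output margin implies robustness. The resulting statement refers only to the ordinary forward pass.

**Corollary 4.1.** Let $T$ be a standard softmax transformer without rounding and let $\Gamma\ge2$. Assume that $H$, all dimensions, and the absolute values of all parameters and positional embedding entries are at most $\Gamma$. Let $(\tau^X)$ be a sensitive $b$-cube such that on $\tau,\tau^1,\dots,\tau^b$ the largest output logit exceeds the others by at least $1/\Gamma$. If $k_\ell$ is the largest dispersion in layer $\ell$ on the cube, then
$$b\le \Gamma^{O(L^3)}S^{3L+1}\prod_{\ell=1}^Lk_\ell .$$

Next, we show that each resource in Theorem 3.1 can be used at the full rate that the theorem permits.

**Theorem 4.2 (Tightness).** Let $H,g,k_1,\dots,k_L$ be positive integers with $n+1\le\prod_\ell(Hgk_\ell)$. For each of the choices

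- (a) $B=g+2$ and $\eta=1/32$,
- (b) $B=0$ and $\eta=1/(32g)$,

there is an $\eta$-robust decoder for $\mathrm{OR}_n$ with $L$ layers and $H$ heads that is $(4k_1,\dots,4k_L;B)$-focused. It uses dot-product scores, no rounding, and ReLU networks as position-wise maps.

In (a), ties are broken by $g$ score levels. In (b), the `<bos>` token acts as a sink and the information travels in the small remaining weights. Case (b) also shows that some robustness assumption is necessary in Theorem 3.1.

### 4.2 Rounding Attention Weights

BE's conversion from hardmax to softmax requires $1/N$ to lie in the normal range of the attention format. For OR, about $N^{-1/L}$ suffices.

**Theorem 4.3.** Let $a_1,\dots,a_L$ be positive integers with sum $r=\lceil\log_2(n+1)\rceil$. There is a standard softmax transformer for $\mathrm{OR}_n$ with binary positional embeddings, $L$ layers, one head per layer, width $O(\log n)$ and weights in $\{0,\pm1,\pm2,c\}$, where $c=O((\log n)^{3/4})$. It is $\frac1{32}$-robust and $(2^{a_1}+1,\dots,2^{a_L}+1;O(\log^2n))$-focused. This also holds when

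- activations are rounded to a format containing $c$ with at least $1$ mantissa and $3$ exponent bits, and
- attention weights are rounded to a format with $b_m\ge4$ and $2^{b_e-1}\ge\max_\ell a_\ell+3$.

In that case, the largest weight of every row lies in the normal range.

Say that a row *underflows* if all its weights round to zero.

**Corollary 4.4 (Exponent Bits).** Fix $b_m\ge4$ and let $L\le\log_2n$. Consider $\eta$-robust transformers of depth $L$ for $\mathrm{OR}_n$ in which $H$, $1/\eta$ and the absolute top scores are polylogarithmic. If no row underflows in any $\eta$-run, then
$$2^{b_e-1}\ge\frac{\log_2n}{L}-O(\log\log n).$$
Conversely, such a transformer without underflow exists whenever $2^{b_e-1}\ge\frac{\log_2n}L+5$.

As long as the first term dominates, doubling the depth saves one exponent bit. The corollary says when underflow must occur. It does not exclude transformers that are designed to work despite underflow.

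### 4.3 Ties and Sparse Attention

Hardmax attention averages the values of all positions with maximal score. BE's hardmax transformers have *ternary activations*, which means in particular that queries, keys, values and head outputs have entries in $\{-1,0,1\}$. They are also *tie-invariant*: all maximizers of a row carry the same value. We call a transformer *tie-free* if every row has a unique maximizer on every input.

**Corollary 4.5 (Ties).** Let $T$ be a hardmax transformer with key dimension $d_k$. Suppose that on a sensitive $b$-cube its activations are ternary and each row in layer $\ell$ has at most $k_\ell$ maximizers. Then
$$b\le3S\prod_{\ell=1}^L O(S^4Hd_kk_\ell).$$
For polylogarithmic $H$ and $d_k$, the least depth of a tie-free ternary transformer for $\mathrm{OR}_n$ is $\Theta(\log n/\log\log n)$. A tie-invariant one needs only one layer.

BE's construction for regular languages (their Proposition 3.1) is tie-free and has depth $O(\log n)$. Since OR defines a regular language, that depth is optimal within this class up to a factor $O(\log\log n)$, without any complexity assumption.

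BE also observe that a tie-invariant head can be replaced by one that retrieves an arbitrary maximizer. By Corollary 4.5, making that choice is a substantial computation. A small ternary transformer of constant depth cannot make it through unique maxima.

## 5 Conclusion and Future Work

Up to logarithmic factors, a softmax layer with dispersion $k$ contributes a factor $Hk(B+1/\eta)$ to the block sensitivity that a transformer can reach. Once large scores, high precision and many heads are excluded, the remaining options are depth and dispersed attention.

The results are asymptotic and concern worst-case inputs. They do not say how often a trained model meets inputs on which it disperses. Theorem 3.2 gives no obstruction to chains of at least $n$ tokens, such as BE's Turing machine simulations. We do not know whether its powers of $\kappa$ are optimal, or whether the factor $\Gamma^{O(L^3)}$ in Corollary 4.1 is.

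## References

- Amiri, A., Huang, X., Rofin, M., and Hahn, M. Lower bounds for chain-of-thought reasoning in hard-attention transformers. ICML, 2025.
- Ben-David, S., Hatami, P., and Tal, A. Low-sensitivity functions from unambiguous certificates. ITCS, 2017.
- Brösamle, M. and Eckstein, S. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. ICML, 2026. arXiv:2605.18079.
- Chiang, D. and Cholak, P. Overcoming a theoretical limitation of self-attention. ACL, 2022.
- Cook, S., Dwork, C., and Reischuk, R. Upper and lower time bounds for parallel random access machines without simultaneous writes. SIAM J. Comput., 1986.
- Dietzfelbinger, M., Kutyłowski, M., and Reischuk, R. Exact lower time bounds for computing Boolean functions on CREW PRAMs. J. Comput. Syst. Sci., 1994.
- Furst, M., Saxe, J., and Sipser, M. Parity, circuits, and the polynomial-time hierarchy. Math. Systems Theory, 1984.
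- Hahn, M. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.
- Hahn, M. and Rofin, M. Why are sensitive functions hard for transformers? ACL, 2024.
- Hao, Y., Angluin, D., and Frank, R. Formal language recognition by hard attention transformers: Perspectives from circuit complexity. TACL, 2022.
- Hayase, T. and Karakida, R. A model-agnostic scaling rule behind the critical inverse temperature in softmax self-attention. arXiv:2605.12697, 2026.
- Janson, S., Oleszkiewicz, K., and Ruciński, A. Upper tails for subgraph counts in random graphs. Israel J. Math., 2004.
- Nisan, N. CREW PRAMs and decision trees. SIAM J. Comput., 1991.
- Ran-Milo, Y. Attention sinks are provably necessary in softmax transformers: Evidence from trigger-conditional tasks. arXiv:2603.11487, 2026.
- Súkeník, P., López Amado, C., Lampert, C. H., and Mondelli, M. Sink vs. diagonal patterns as mechanisms for attention switch and oversmoothing prevention. arXiv:2605.08453, 2026.
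- Veličković, P., Perivolaropoulos, C., Barbero, F., and Pascanu, R. Softmax is not enough (for sharp size generalisation). ICML, 2025.
- Wei, C., Chen, Y., and Ma, T. Statistically meaningful approximation: A case study on approximating Turing machines with transformers. NeurIPS, 2022.

## A Related Work

### A.1 Dispersion of Softmax Attention

Veličković et al. (2025) derive dispersion from a bounded score range. Hayase and Karakida (2026) relate the scaling needed to sharpen a given row to the gaps between its scores. Súkeník et al. (2026) prove a polynomial lower bound on the parameter cost of a prescribed routing pattern in fixed dimension, which disappears in logarithmic dimension. Theorem 3.1 prescribes no attention pattern and does not depend on the dimension.

Ran-Milo (2026) shows that certain tasks force an attention sink. Our bound is complementary: OR prevents a small, shallow transformer from having a sink in all rows on all inputs.

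### A.2 Other Lower Bounds for Transformers

Hahn (2020) applied the restriction method of Furst et al. (1984) to unique hard attention, and Amiri et al. (2025) obtained CoT lower bounds for that model. It breaks ties at no cost and computes OR in one layer. Hahn and Rofin (2024) bound average sensitivity for softmax transformers, and use OR to explain why their estimate cannot hold at every input. Theorem 3.1 shows that a bound at every input does hold when attention is focused.

### A.3 Parallel Machines and Proof Techniques

Tie-invariant attention resembles a parallel machine on which simultaneous writes must agree, while tie-free attention resembles one that forbids them. Cook et al. (1986) proved that OR takes logarithmic time on the latter. Nisan (1991) related that model to block sensitivity and decision trees, and Dietzfelbinger et al. (1994) treated a bounded number of simultaneous writers.

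Softmax adds two difficulties. Any number of positions may compete as long as a higher score dominates them. Also, many individually negligible weights can jointly change the output. Step 1 of Lemma B.1 handles the first difficulty, and Steps 2 to 4 handle the second.

Random unions of disjoint blocks appear in a related argument of Ben-David et al. (2017). Step 4 uses the moment method for upper tails, as in Janson et al. (2004). The path count in Lemma B.2 adapts the usual proof that decision trees shrink under restrictions. The constructions use BE's binary addressing and first-token fallback, as well as their denoising MLP, a technique that they credit to Wei et al. (2022) among others.

## B Additional Material for Section 3

We identify assignments to a set $V$ of Boolean variables with subsets $X\subseteq V$. Decision trees never query a variable twice on a path. For a leaf $\lambda$, let $A_\lambda$ and $C_\lambda$ be the sets of variables answered $1$ and $0$ on its path. Then $X$ reaches $\lambda$ exactly if $A_\lambda\subseteq X$ and $C_\lambda\cap X=\emptyset$.

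A *$p$-random* subset contains each element independently with probability $p$. We set $q=1/(2S)$, so that $(1-q)^S\ge\frac12$.

### B.1 Restricting a Single Row

**Lemma B.1.** Consider a row in which each pair $(s_j(X),v_j(X))$ is computed from $X\subseteq V$ by a decision tree of depth at most $S$. Assume that for every $X$, the dispersion is at most $k$ and $|\max_js_j(X)|\le B$. Let $o$ be the output of the row at $X=\emptyset$, and let $0<p\le\eta/(128Sk)$. Then there is a set $R\subseteq V$ with
$$|R|\le22BkS^2+256kS^3/\eta$$
and the following property. With probability at least $1-2^{-S}$ over a $p$-random $W\subseteq V$, the vector $o$ is admissible for the row at every $X\subseteq W\setminus R$.

*Proof.* Write $Z(X)=\sum_je^{s_j(X)}$, $Z_0=Z(\emptyset)$ and $\mu_0=\max_js_j(\emptyset)$. Leaves of different trees are regarded as distinct, and $s_\lambda$ denotes the score at leaf $\lambda$.

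**Step 1: Removing high scores.** Start with $R_1=\emptyset$, and let $\mu$ be the largest score attained on any $X\subseteq V\setminus R_1$. While $\mu>\mu_0+1$, perform the following round.

Consider the leaves with $A_\lambda\cap R_1=\emptyset$ and $s_\lambda>\mu-1$. They have $A_\lambda\ne\emptyset$ because $s_\lambda>\mu_0$. Choose among them a maximal family $\lambda_1,\dots,\lambda_M$ whose sets $A_{\lambda_a}$ are pairwise disjoint.

Select each of these sets independently with probability $q$, and let $X$ be the union of the selected sets. At most $S$ of the sets meet $C_{\lambda_a}$, so $X$ reaches $\lambda_a$ with probability at least $q(1-q)^S\ge1/(4S)$. Every reached leaf of the family contributes at least $e^{\mu-1}$ to $Z(X)$, and $Z(X)\le ke^\mu$. Hence at most $ek$ of them are reached at once. Taking expectations gives $M\le4ekS\le11kS$.

Add all the sets $A_{\lambda_a}$ to $R_1$. This adds at most $11kS^2$ variables. By maximality, it lowers $\mu$ by at least $1$.

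Initially $\mu-\mu_0\le2B$, so there are at most $2B$ rounds and $|R_1|\le22BkS^2$. With $V'=V\setminus R_1$ we now have
$$Z(X)\le ke^{\mu_0+1}\le ekZ_0\qquad\text{for all }X\subseteq V'.$$

**Step 2: Measuring the disturbance.** From here on, $\lambda$ ranges over the leaves with $\emptyset\ne A_\lambda\subseteq V'$. For such a leaf of tree $j$, put $w_\lambda=(e^{s_\lambda}+e^{s_j(\emptyset)})/Z_0$. For $X\subseteq V'$ define
$$F(X)=\sum_\lambda w_\lambda\,\mathbf 1[X\text{ reaches }\lambda].$$
By Step 1, $F(X)\le ek+1\le4k$.

A tree that does not contribute to $F(X)$ has the same score and value at $X$ as at $\emptyset$. Together with (1), this gives
$$\Big|\frac{Z(X)}{Z_0}-1\Big|\le F(X),\qquad\Big\|o-\sum_j\Big[\frac{e^{s_j(X)}}{Z_0}\Big]v_j(X)\Big\|_\infty\le2F(X).$$
Taking $\tilde Z=Z_0$ shows that $o$ is admissible at $X$ whenever $F(X)\le\eta/2$.

Averaging $F$ over a $q$-random subset of $V'$ gives $\frac12\sum_\lambda w_\lambda q^{|A_\lambda|}\le4k$. Since $p\le q$ and $|A_\lambda|\ge1$,
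$$\sum_\lambda w_\lambda p^{|A_\lambda|}\le\frac pq\cdot8k=16pSk\le\frac\eta8. \tag{2}$$

**Step 3: Removing heavy sets.** For $U\subseteq V'$ let
$$\Psi(U)=\sum_{\lambda:\ A_\lambda\cap U\ne\emptyset,\ C_\lambda\cap U=\emptyset}w_\lambda\,p^{|A_\lambda\setminus U|}.$$
Call $U$ *heavy* if $|U|\le S^2$ and $\Psi(U)>\eta/8$. Heavy sets are nonempty. Let $U_1,\dots,U_M$ be a maximal family of pairwise disjoint heavy sets.

Select each $U_a$ independently with probability $q$. Let $X$ be the union of the selected sets and an independent $p$-random set $Y\subseteq V'$. For a leaf $\lambda$ occurring in $\Psi(U_a)$, let $E_{\lambda,a}$ be the event that

- $U_a$ is selected, and no other selected set meets $A_\lambda\cup C_\lambda$, and
- $Y$ contains $A_\lambda\setminus U_a$ and avoids $C_\lambda$.

On this event, $X$ reaches $\lambda$. Its probability is at least
$$q(1-q)^S\,p^{|A_\lambda\setminus U_a|}(1-p)^S\ge\frac{p^{|A_\lambda\setminus U_a|}}{8S}.$$
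For fixed $\lambda$, the events $E_{\lambda,a}$ are disjoint. Therefore
$$4k\ge\mathbb E\,F(X)\ge\frac1{8S}\sum_{a=1}^M\Psi(U_a)\ge\frac{M\eta}{64S},$$
and $M\le256kS/\eta$. The set $R=R_1\cup U_1\cup\dots\cup U_M$ thus has the claimed size. By maximality, no heavy set is disjoint from $R$. Combining this with (2), we get
$$\sum_{\lambda:\ C_\lambda\cap U=\emptyset}w_\lambda\,p^{|A_\lambda\setminus U|}\le\frac\eta4\qquad\text{for all }U\subseteq V\setminus R\text{ with }|U|\le S^2. \tag{3}$$

**Step 4: A moment bound.** Let $G(W)=\max_{X\subseteq W\setminus R}F(X)$. For a tuple of leaves $(\lambda_1,\dots,\lambda_S)$, with repetitions allowed, write $D_a=A_{\lambda_1}\cup\dots\cup A_{\lambda_a}$ and $D_0=\emptyset$. Call the tuple *compatible* if $D_S\cap R=\emptyset$ and $C_{\lambda_a}\cap D_{a-1}=\emptyset$ for all $a$.

If some $X\subseteq W\setminus R$ reaches all leaves of a tuple, then the tuple is compatible and $D_S\subseteq W$. Expanding $F(X)^S$ therefore gives
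$$G(W)^S\le\sum_{\text{compatible}}\mathbf 1[D_S\subseteq W]\prod_{a=1}^Sw_{\lambda_a},$$
and so
$$\mathbb E\,G(W)^S\le\sum_{\text{compatible}}\ \prod_{a=1}^Sw_{\lambda_a}p^{|A_{\lambda_a}\setminus D_{a-1}|}.$$
Sum over $\lambda_S,\lambda_{S-1},\dots,\lambda_1$ in this order, each time applying (3) with $U=D_{a-1}$. This yields $\mathbb E\,G(W)^S\le(\eta/4)^S$. By Markov's inequality, $G(W)>\eta/2$ has probability at most $2^{-S}$. The lemma now follows from Step 2. ∎

### B.2 Restricting a Single Transformer Layer

Assume the setting of Theorem 3.1. Say that layer $\ell$ is *shallow on* $V\subseteq[b]$ if there are decision trees $y_0,\dots,y_{N-1}$ of depth at most $S$ with the following property: for every $X\subseteq V$, the tuple $(y_i(X))_i$ is the tuple of states after layer $\ell$ in some $\eta$-run on $\tau^X$.

**Lemma B.2.** Let $\Lambda_\ell=257S^3Hk_\ell(B+1/\eta)$ and $p_\ell=1/(4\Lambda_\ell)$. If layer $\ell-1$ is shallow on $V$, then layer $\ell$ is shallow on a $p_\ell$-random $W\subseteq V$ with probability at least $1-3NH2^{-S}$.

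*Proof.* Write $\Lambda=\Lambda_\ell$ and $p=p_\ell$, and note that $p\le\eta/(128Sk_\ell)$. Let $y_j$ be the trees for layer $\ell-1$. Fix a position $i$. We first build a possibly deep tree for its next state, without reference to $W$.

**The tree.** The tree works in *phases*. At the start of a phase, let $A$ be the set of variables answered $1$ so far, and let $V_A$ be the set of variables not yet queried. Let $P\subseteq V_A$ consist of the unqueried variables that $y_i$ reads on input $A$. Then $|P|\le S$.

On the inputs $A\cup X$ with $X\subseteq V_A\setminus P$, the state $y_i$ is constant. For each head, the score and value of position $j$ in row $i$ are therefore functions of $y_j$ alone, and so are computed by trees of depth at most $S$. These rows occur in $\eta$-runs on the cube, so they satisfy the bounds $k_\ell$ and $B$. Lemma B.1, with ground set $V_A\setminus P$, gives a set $R_h$ for each head $h$.

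The phase queries the variables of $P\cup R_1\cup\dots\cup R_H$ one by one. There are at most $\Lambda$ of them. As soon as an answer is $1$, a new phase begins. If all answers are $0$, the tree stops. It then outputs the state that the unperturbed layer $\ell$ computes at position $i$ from $(y_j(A))_j$.

**Correctness on $W$.** Call a phase *bad* if $A\subseteq W$ and, for some head, the conclusion of Lemma B.1 fails for $W\cap(V_A\setminus P)$. These two events concern disjoint sets of variables. A phase is therefore bad with probability at most $p^{|A|}H2^{-S}$. At most $\Lambda^a$ phases have $|A|=a$, so a bad phase exists with probability at most
$$\sum_{a\ge0}(p\Lambda)^aH2^{-S}\le2H2^{-S}.$$

Suppose that there is no bad phase, and let $X\subseteq W$. The phase in which the tree stops on $X$ has $A\subseteq X$, and $X\setminus A$ is a subset of $W\cap V_A$ that avoids $P$ and all $R_h$. Hence $y_i(X)=y_i(A)$, and each head output computed at $A$ is admissible at $X$. The tree thus outputs a state that an $\eta$-run can produce at position $i$ from $(y_j(X))_j$.

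**Depth on $W$.** On inputs $X\subseteq W$, queries outside $W$ are answered $0$ and can be omitted. Suppose that the path of some $X\subseteq W$ queries at least $S$ elements of $W$, and let $z_1,\dots,z_S$ be the first $S$ of them.

All other queries before $z_S$ are answered $0$. So the queries after $z_{a-1}$, up to and including $z_a$, lie in one phase and number at most $\Lambda$. The same holds for the queries up to $z_1$. These $S$ counts and the $S$ answers determine $z_1,\dots,z_S$ without reference to $W$. There are thus at most $(2\Lambda)^S$ possible sequences, each consisting of $S$ distinct variables. The probability that one of them lies in $W$ is at most $(2\Lambda p)^S=2^{-S}$.

Position $i$ therefore fails with probability at most $(2H+1)2^{-S}\le3H2^{-S}$. Take a union bound over all positions. An $\eta$-run chooses an admissible vector separately for each row, so the states output by the $N$ trees belong to one common $\eta$-run. ∎

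### B.3 Proof of Theorem 3.1

Each token of $\tau^X$ depends on at most one variable, so layer $0$ is shallow on $W_0=[b]$. For $\ell=1,\dots,L$, let $W_\ell$ be a $p_\ell$-random subset of $W_{\ell-1}$. By Lemma B.2, layer $L$ is shallow on $W_L$ with probability at least $1-3NHL2^{-S}\ge\frac12$.

In that case, the tree for the last position must query every $a\in W_L$ on input $\emptyset$. Otherwise an $\eta$-run on $\tau$ and an $\eta$-run on $\tau^a$ would output the same token, contradicting robustness and sensitivity. Hence $\Pr[|W_L|\le S]\ge\frac12$.

The variable $|W_L|$ is binomial with mean $m=b\prod_\ell p_\ell$. If $m\ge3S$, then Chebyshev's inequality and $S\ge3$ give
$$\Pr[|W_L|\le S]\le\frac{m}{(2m/3)^2}\le\frac14,$$
a contradiction. Therefore $b<3S\prod_\ell4\Lambda_\ell=\kappa$. ∎

### B.4 Proof of Theorem 3.2

The following lemma is the argument of Nisan (1991), written out for arbitrary input and output alphabets. A *subcube* of $\Sigma^n$ is obtained by fixing some symbols. A *certificate* of $w$ for a function $f$ is a set of positions such that every point of the domain agreeing with $w$ there has value $f(w)$.

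**Lemma B.3.** Let $f$ be a function on a subcube with block sensitivity at most $\kappa$. Then every point has a certificate of size at most $\kappa^2$, and $f$ has a decision tree of depth at most $2\kappa^4$.

*Proof.* Call a set $I$ sensitive at $w$ if some $w'$ that differs from $w$ exactly on $I$ has $f(w')\ne f(w)$. If $I$ is minimal, restoring any one symbol of $w'$ in $I$ gives the value $f(w)$. So $w'$ has $|I|$ sensitive singletons, and $|I|\le\kappa$. A maximal disjoint family of minimal sensitive sets has at most $\kappa$ members, and its union meets every sensitive set. This union is a certificate of size at most $\kappa^2$.

For the tree, repeat the following until $f$ is constant on the points consistent with the answers: choose two such points with different values and query both of their certificates. One of the two points, say $w'$, has a value different from that of the true input $w$. The certificates of $w$ and $w'$ must share a position at which $w$ and $w'$ differ, since otherwise some point would agree with both. That position was not queried before. Each round thus queries a new position in a fixed certificate of $w$, so there are at most $\kappa^2$ rounds. ∎

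*Proof of Theorem 3.2.* Suppose that all inputs in a subcube $Q$ have generated the same tokens so far and have not stopped. The current context consists of the input and fixed tokens or, after a summary, of fixed tokens only. Every cube of inputs in $Q$ therefore gives a cube of contexts that actually occur. By Theorem 3.1, the next token has block sensitivity at most $\kappa$ as a function on $Q$.

By Lemma B.3, at most $2\kappa^4$ queries lead to a subcube on which the next token is constant as well. For a given $w\in Q$, fixing at most $\kappa^2$ of its symbols does the same. Starting from $Q=\Sigma^n$ and repeating at most $t$ times proves both claims. For OR, the only certificate of the all-zero input consists of all $n$ positions, so $t\kappa^2\ge n$. ∎

## C Additional Material for Section 4

### C.1 Proof of Corollary 4.1

Consider forward passes in which an error of supremum norm at most $\delta\le1$ is added to each head output. Attention forms convex combinations, so each layer increases a bound of at least $1$ on the states by a factor $\Gamma^{O(1)}$. All states, queries, keys and values in such passes are therefore bounded by some $A=\Gamma^{O(L)}$ with $A\ge1$, and all scores by $B=\Gamma^{O(L)}$.

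Suppose that the states entering a layer deviate from the exact ones by at most $\varepsilon$. Then its scores and values deviate by at most $\Gamma^{O(L)}\varepsilon$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so the states leaving the layer deviate by at most $\Gamma^{O(L)}(\varepsilon+\delta)$. By induction, all scores and output logits deviate by at most $\Gamma^{O(L^2)}\delta$.

Choose $\delta=\Gamma^{-O(L^2)}$ so that this deviation is less than $1/(2\Gamma)$. Then the outputs on $\tau,\tau^1,\dots,\tau^b$ are unchanged, and dispersions grow by a factor of at most $e$.

Now divide the value projections by $A$, multiply the output projections by $A$, and put $\eta=\delta/(2A)$. By induction over the layers, every $\eta$-run has values in $[-1,1]$ and is a pass of the kind considered above. Since $H(B+1/\eta)=\Gamma^{O(L^2)}$, Theorem 3.1 gives the claim. ∎

### C.2 A Causal Tree for OR

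All constructions use the same scheme. There are $N=n+1$ positions, with `<bos>` at position $0$. Let $m_1,\dots,m_L$ be positive integers with product at least $N$, and put $M_\ell=m_1\cdots m_\ell$ and $M_0=1$. The *$\ell$-blocks* are the intervals $[aM_\ell,(a+1)M_\ell)$ for integers $a\ge0$.

The *candidates* for position $i$ in layer $\ell$ are the positions $j\le i$ that lie in the $\ell$-block of $i$ and are last in their $(\ell-1)$-block. There are at most $m_\ell$ of them. Define flags by
$$f_0^0=0,\qquad f_j^0=w_j\ \ (j\ge1),\qquad f_i^\ell=\bigvee_{j\text{ candidate for }i}f_j^{\ell-1}.$$
A candidate $j$ is *active* if $f_j^{\ell-1}=1$. Position $0$ is never active.

**Lemma C.1.** $\bigvee_jw_j=\bigvee_{\ell=1}^Lf_n^\ell$.

*Proof.* If $w=0$, all flags vanish. Now let $w_j=1$. By induction on $\ell$, the last position of the $\ell$-block of $j$ has $f^\ell=1$ whenever that position is at most $n$. Take the least $\ell\ge1$ for which $j$ and $n$ share an $\ell$-block. The last position of the $(\ell-1)$-block of $j$ is then at most $n$, and it is an active candidate for $n$. ∎

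We keep each flag in its own coordinate. The output logits are $\sum_{\ell\ge1}f_n^\ell$ for True, $1-\sum_{\ell\ge1}f_n^\ell$ for False, and $0$ for all other tokens. In every head, the value is $0$ at `<bos>` and $1$ elsewhere. It remains to compute $f^\ell$ exactly in layer $\ell$ of every $\eta$-run.

### C.3 Proof of Theorem 4.2

Take $m_\ell=Hgk_\ell$. In each $\ell$-block, assign $gk_\ell$ of the last positions of $(\ell-1)$-blocks to each head. Give these positions ranks in $[g]$, with $k_\ell$ positions per rank. Put
$$\sigma_j=2+\operatorname{rank}(j)\ \text{ in case (a)},\qquad\sigma_j=-\ln g\ \text{ in case (b)},$$
and $\sigma_j=0$ for positions without a rank. Let $\beta=\ln(100Ng)+g+2$.

Head $h$ gives `<bos>` the score $0$. It gives a position $j\ge1$ the score $\sigma_j-\beta u_{ij}$, where $u_{ij}$ is the sum of

- the Hamming distance between the binary indices of the $\ell$-blocks of $i$ and $j$,
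- the indicator that $j$ is not assigned to $h$, and
- $1-f_j^{\ell-1}$.

This is a dot product if the positional embedding stores the block indices in $\pm1$ form together with the terms that depend only on $j$, and gives position $0$ the key zero. Active candidates assigned to $h$ have score $\sigma_j$. All other positions $j\ge1$ together contribute at most $1/(100g)$ to $Z_i$.

**Case (a).** The top score lies in $[0,g+2]$. The dispersion is at most $k_\ell\sum_{a\ge0}e^{-a}+1.01\le4k_\ell$. The exact output is at least $e^3/(1+e^3)>0.95$ if the head has an active candidate, and at most $0.01$ otherwise. Admissible outputs are therefore above $3/4$ or below $1/4$, respectively.

**Case (b).** The top score is $0$ and the dispersion is at most $k_\ell+1.01\le4k_\ell$. The exact output is at least $1/(2g)$ if the head has an active candidate, and at most $1/(100g)$ otherwise. Admissible outputs are therefore above $3/(8g)$ or below $1/(8g)$, respectively.

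In both cases, a difference of two ReLUs maps each head output to the exact indicator $z_h$ of an active candidate. Then $f_i^\ell=1-\operatorname{ReLU}(1-\sum_hz_h)$. ∎

### C.4 Proof of Theorem 4.3

We use the denoising lemma of BE (Appendix D.5). It provides a ReLU MLP $\phi$ with six hidden neurons and weights in $\{0,\pm1,\pm2\}$ such that $y+\phi(y)=z$ whenever $z\in\{-1,0,1\}$ and $|y-z|\le\frac14$. This remains true if $y$ lies in a format with at least $1$ mantissa and $3$ exponent bits and all activations are rounded to that format.

**Embeddings.** Take $m_\ell=2^{a_\ell}$. The residual stream holds the $r$ position bits in $\pm1$ form, a constant $1$, an indicator of `<bos>`, and the flags. The token embedding of `<bos>` adds $1$ to every position bit, which sets these coordinates to zero at position $0$.

**Attention.** In layer $\ell$, let $u=a_1+\dots+a_{\ell-1}$ and $m=r-a_\ell$. Let $\mathrm{low}(j)$ be the lowest $u$ position coordinates of $j$, and $\mathrm{high}(j)$ the highest $m-u$. Before scaling, the query and key are
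$$\big(\mathbf 1_u,\ \mathrm{high}(i),\ 1,\ 1,\ \mathbf 1_{m+1}\big)\qquad\text{and}\qquad\big(\mathrm{low}(j),\ \mathrm{high}(j),\ f_j^{\ell-1},\ f_j^{\ell-1},\ \mathbf 1[j=0]\cdot\mathbf 1_{m+1}\big),$$
padded with zeros to dimension $d_k=2r+1$. Their inner product is $m+2$ for active candidates, $m+1$ for `<bos>`, and at most $m$ otherwise. So there are at most $2^{a_\ell}$ maximizers, and all of them have the value $f_i^\ell$.

Scale queries and keys by the least power of two $c$ with $c^2/\sqrt{d_k}\ge\ln(100N)$. Then $c=O((\log n)^{3/4})$, and the scores, which include the usual factor $1/\sqrt{d_k}$, are $O(\log^2n)$. The non-maximizers together have at most $0.01$ times the weight of one maximizer. Hence the dispersion is at most $2^{a_\ell}+0.01$.

**Rounding.** In a $\frac1{32}$-run, all softmax weights of a row are multiplied by a common factor in $[\frac{31}{32},\frac{33}{32}]$ before rounding. Each maximizer then has weight at least $2^{-a_\ell-1}\ge2^{E_{\min}}$, so it is rounded with relative error at most $\frac1{32}$.

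The rounded weights of the maximizers therefore sum to a number in $[0.99(\frac{31}{32})^2,(\frac{33}{32})^2]$, which is within $0.071$ of $1$. By (1), the other rounded weights sum to at most $0.021$. An admissible output is thus within $0.071+0.021+\frac1{32}<\frac18$ of $f_i^\ell$.

Since $f_i^\ell$ is representable, rounding to the activation format at most doubles this error. The result is added to a coordinate that was zero, and $\phi$ restores $f_i^\ell$ exactly. ∎

### C.5 Proof of Corollary 4.4

In an $\eta$-run, every weight in a row of dispersion $k$ is at most $2/k$ before rounding. A weight below $2^{E_{\min}-b_m-1}$ rounds to zero. If no row underflows, all dispersions are therefore at most
$$2^{2+b_m-E_{\min}}=2^{b_m+2^{b_e-1}}.$$
Theorem 3.1 with $b=n$ gives $\log_2n\le L\big(b_m+2^{b_e-1}+O(\log\log n)\big)$, which is the lower bound.

For the converse, apply Theorem 4.3 with $a_\ell\le\lceil r/L\rceil\le\frac{\log_2n}L+2$. ∎

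### C.6 Proof of Corollary 4.5

**Lower bound.** Replace each hardmax head by a softmax head whose scores are $\ln(16N)$ times the query-key inner products, and round its output coordinatewise to the nearest integer. This is a transformer in the sense of Section 2.2.

Inner products of ternary vectors are integers. The non-maximizers therefore have at most $\frac1{16}$ times the weight of one maximizer in total, and the softmax output is within $\frac18$ of the hardmax output. For $\eta=\frac18$, every admissible vector is within $\frac38$ of the hardmax output, which is ternary.

By induction over the layers, all $\eta$-runs on the cube reproduce the states of $T$. The new transformer is thus $\eta$-robust and $(2k_1,\dots,2k_L;d_k\ln(16N))$-focused, and Theorem 3.1 gives the stated inequality. For $b=n$, $k_\ell=1$ and polylogarithmic $H$ and $d_k$, it implies $L=\Omega(\log n/\log\log n)$.

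**Upper bounds.** Use hardmax with the unscaled queries and keys of Appendix C.4, and omit $\phi$. With $L=1$, this is a tie-invariant ternary transformer for $\mathrm{OR}_n$.

For a tie-free transformer, take $a_\ell\le\lceil\log_2r\rceil$ and $L=O(r/\log r)$. In layer $\ell$, use one head for each of the $2^{a_\ell}=O(\log n)$ patterns of the position bits that $\mathrm{low}$ and $\mathrm{high}$ omit. The head appends its pattern to the query and these bits of $j$ to the key, and uses $r+1$ copies of the `<bos>` indicator.

Each head now has at most one candidate. Its unique maximizer is that candidate if it is active, and `<bos>` otherwise. The heads write their outputs $z_h$ to fresh coordinates, and two ReLU neurons compute $f_i^\ell=1-\operatorname{ReLU}(1-\sum_hz_h)$. ∎
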